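# Emergence of the surface tension in the supervised learning of the Ising phase transition on a temperature grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-parameter neural network of Kim and Kim calls an Ising configuration disordered when its absolute magnetization is below a learned threshold $\epsilon$. With canonical ensembles supplied at all temperatures, the finite-size-scaling ansatz gives $\epsilon\sim L^{-\beta/\nu}$. We ask what is learned when the exact ensembles are supplied only on a temperature grid of spacing $\Delta$. For the periodic square lattice, with the grid points nearest to $T_c$ at distances of order $\Delta$ from it, we prove $\epsilon\asymp L^{-1/8}(1+\Delta L)^{-3/8}$. The critical scaling is thus learned exactly when $\Delta L$ stays bounded. When $\Delta L\to\infty$, we obtain $L\epsilon^2=(4+o(1))\chi\tau$, where $\chi$ is the susceptibility at the first grid point above $T_c$ and $\tau$ is the surface tension at the first one below. The averaged output then collapses onto an error function above the critical window, and on a fixed grid the usual extrapolation returns $\gamma$ in place of $\nu$. For a fixed grid avoiding $T_c$, we prove $\epsilon\asymp L^{-1/2}$ on periodic hypercubic lattices of every dimension $d\ge2$, and we show that training on the Landau free energy leaves a permanent bias in the predicted critical point.

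## 1. Introduction

A neural network that is told only whether spin configurations come from below or above the critical temperature can end up displaying critical exponents. Carrasquilla and Melko [1] observed this in the Ising model. Kim and Kim reduced the network to two hidden neurons [2], and then to a single parameter, a threshold $\epsilon$ on the absolute magnetization [3]. Assuming the finite-size-scaling form of the magnetization distribution, they derived $\epsilon\sim L^{-\beta/\nu}$ and used it to explain the predictions of the network. Later work has replaced trained networks by optimal predictors [4], extracted $\nu$ from the variance of the output [5], and numerically compared convolutional networks trained on many temperatures and on two [6].

The derivation in Ref. [3] uses a continuum of training temperatures, and its authors note that larger systems call for finer grids. This leaves open what happens if the grid is not refined. The training problem still has a solution, but no critical configuration is left in the data. What does the network learn then?

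In this paper, we show that it learns a different power law. On the periodic square lattice with a fixed grid avoiding $T_c$, the threshold decays as $L^{-1/2}$ and its amplitude measures the surface tension. The exponent $1/2$ is the same in every dimension $d\ge2$, so it carries no information about the universality class. For square-lattice grids that keep a distance of order $\Delta$ from $T_c$, we determine the whole crossover between the two laws. This includes a proof, up to constant factors, of the law of Ref. [3] without a scaling ansatz. As in that work, the training data are exact canonical ensembles. We are not aware of an earlier analytic treatment of this question.

Several ideas that we use are established. Balancing two error exponents goes back to Chernoff [7]. Binder [8] related the valley of the magnetization histogram to the surface tension, and Shlosman [9] treated phase separation on the torus rigorously at low temperature. Our block argument belongs to the coarse-graining approach of Refs. [10, 11]. Cerf and Messikh [12] carried that approach toward criticality, for plus boundary conditions and $L(T_c-T)^{20}\to\infty$. We need a valley estimate as soon as $L(T_c-T)\to\infty$, and in shrinking magnetization windows. We derive it from the near-critical theory of Refs. [13, 14].

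Section 2 defines the training problem, and Sec. 3 states and interprets the lattice results. Section 4 contains their proofs. Section 5 treats the Landau free energy, and Sec. 6 concludes.

## 2. Supervised learning on a temperature grid

We consider $\mathcal H=-\sum_{\langle i,j\rangle}s_is_j$ on the torus $(\mathbb Z/L\mathbb Z)^d$, with $N=L^d$, $M=\sum_is_i$ and $m=M/N$. The Gibbs measure at temperature $T$ is $P_T$. The network output $F(m;\epsilon)$ is $1$ (disordered) if $|m|\le\epsilon$ and $0$ otherwise.

Fix $0<T_l<T_c<T_h<\infty$. The training temperatures form a finite set $\mathcal G\subset[T_l,T_h]\setminus\{T_c\}$ with points on both sides of $T_c$. The nearest ones are $T_-<T_c<T_+$. The two kinds of error are

$$
A(\epsilon)=\sum_{T\in\mathcal G,\;T>T_c}P_T(|m|>\epsilon),\qquad
B(\epsilon)=\sum_{T\in\mathcal G,\;T<T_c}P_T(|m|\le\epsilon).\tag{1}
$$

Reference [3] trains the network in two ways. For Heaviside neurons, its Eq. (10) reduces the cross entropy to $\mathcal L=A+B$. For steep sigmoid neurons, its Eq. (7) gives the condition $A=B$. We call $\epsilon\in[0,1]$ *trained* if it either minimizes $\mathcal L$ or is the least value with $B\ge A$. Our results hold for every trained value, through the following criterion.

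**Lemma 1.** *If $A(a)>\mathcal L(\epsilon_0)$ and $B(b)>\mathcal L(\epsilon_0)$ for some $\epsilon_0$, then every trained value lies in $[a,b]$.*

*Proof.* Since $A$ is nonincreasing and $B$ is nondecreasing, $\mathcal L>\mathcal L(\epsilon_0)$ outside $(a,b)$. In particular $a<\epsilon_0<b$. Hence $B(a)\le B(\epsilon_0)<A(a)$ and $A(b)\le A(\epsilon_0)<B(b)$. ∎

Fix $\kappa\in(0,1/2]$. We call $\mathcal G$ a *grid of spacing $\Delta$* if it equals $(T_0+\Delta\mathbb Z)\cap[T_l,T_h]$ for some $T_0$, with $T_c$ removed if present, and $|T_\pm-T_c|\ge\kappa\Delta$. Unless stated otherwise, the positive constants $c,C$ depend only on $T_l,T_h,\kappa$. We write $f\asymp g$ for $cg\le f\le Cg$.

## 3. Emergence of the surface tension in the trained threshold

Two infinite-volume quantities enter the answer:

$$
\chi(T)=\sum_x\langle s_0s_x\rangle\quad(T>T_c),\qquad
\tau(T)=\frac2T+\ln\tanh\frac1T\quad(T<T_c).\tag{2}
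$$

The second is Onsager's surface tension along an axis of the square lattice, in units of $T$ [15].

**Theorem 1.** *Let $d=2$, let $\mathcal G$ be a grid of spacing $\Delta$, and let $\epsilon$ be trained.*

*(i) There is $L_0$, independent of $\Delta$, such that for $L\ge L_0$,*

$$
\epsilon\asymp L^{-1/8}(1+\Delta L)^{-3/8}.\tag{3}
$$

*This also holds for $\Delta=0$, meaning that the sums in Eq. (1) are replaced by integrals.*

*(ii) If $\Delta L\to\infty$, with $\Delta$ fixed or varying, then*

$$
L\epsilon^2=(4+o(1))\,\chi(T_+)\,\tau(T_-),\qquad
\min\mathcal L=e^{-(2+o(1))\tau(T_-)L}.\tag{4}
$$

**Theorem 2.** *Let $d\ge2$ and let $\mathcal G$ be any fixed training set as in Sec. 2. For large $L$, every trained value satisfies $\epsilon\asymp L^{-1/2}$, with constants depending on $d$ and $\mathcal G$.*

The mechanism is a competition between a volume cost and a surface cost. A disordered sample is misclassified through a Gaussian fluctuation, which costs $L^d\epsilon^2/2\chi$. An ordered sample is misclassified when it splits into two opposite domains, which has a cost of order $L^{d-1}$. The two costs agree at $\epsilon\asymp L^{-1/2}$ in any dimension. On the square lattice, the splitting is achieved by two interfaces winding around the torus, with total cost $2\tau L$.

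The change of exponent is visible in the predictions of the network.

**Corollary.** *In the setting of Theorem 1(ii), test the network on the same lattice at $T\le T_h$ with $(T-T_c)L\to+\infty$. Then*

$$
\langle F\rangle_T=\operatorname{erf}\sqrt{\frac{2\chi(T_+)\tau(T_-)L}{\chi(T)}}+o(1).\tag{5}
$$

*For fixed $y\in(0,1)$, the largest $T_L\le T_h$ with $\langle F\rangle_{T_L}=y$ satisfies $T_L-T_c\asymp\Delta^{3/7}L^{-4/7}$, with constants also depending on $y$.*

A network trained on a fixed grid therefore produces a data collapse and extrapolates to the correct $T_c$. However, a fit to $T_L=T_c+aL^{-1/\nu}$ returns $7/4=\gamma$ in place of $\nu=1$. A collapse alone is not evidence that critical fluctuations have been learned. In three dimensions the two laws for $\epsilon$ would be easy to confuse, because the accepted numerical value of $\beta/\nu$ is about $0.518$.

## 4. Solution of the training problem

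### 4.1. Random-cluster estimates

We take $d=2$ until Sec. 4.6. We use the random-cluster representation with $q=2$ and $p=1-e^{-2/T}$, together with its FKG inequality, domain Markov property and monotonicity in the boundary condition [16]. Independent fair signs are attached to the sites, and each open cluster takes the sign of its first site in a fixed order. We write $P$ and $E$ for the joint law on the torus, and $\phi$ for the edge law on $\mathbb Z^2$.

Distances are in the maximum norm, and $\Lambda_n(x)$ is the box of radius $n$ around $x$. Harmless roundings are omitted. Put

$$
\xi=\lceil 1/|T-T_c|\rceil,\qquad \lambda=L/\xi .
$$

By the exact solution [15], the correlation length is comparable to $\xi$. Below $T_c$ we have $\tau\asymp1/\xi$, and the spontaneous magnetization is $\theta\asymp\xi^{-1/8}$.

A *minority path* is an open path if $T>T_c$ and a dual path if $T<T_c$. The other type is the *majority*. The following facts are uniform in $T\in[T_l,T_h]\setminus\{T_c\}$. The first three hold for every boundary condition on the box concerned.

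- **(F1)** In $\Lambda_{2\xi}$, a dual circuit surrounds $\Lambda_\xi$ with probability at least $c$.
- **(F2)** In $\Lambda_{2n}$, a minority path joins $\Lambda_n$ to the boundary with probability at most $Ce^{-cn/\xi}$.
- **(F3)** In $\Lambda_n$, an open path joins the centre to the boundary with probability at most $\pi(n):=C\min(1+n,\xi)^{-1/8}$. The same holds for dual paths.
- **(F4)** Above $T_c$, $\chi\asymp\xi^{7/4}$.
- **(F5)** Below $T_c$, two dual sites at distance $n$ are dual-connected with $\phi$-probability at most $e^{-\tau n}$. If they lie on a horizontal line and $n\ge1/\tau$, this probability is at least $c\,\xi^{-1/4}(\xi/n)^{1/2}e^{-\tau n}$.

Facts (F1)–(F4) follow from Theorems 1.3, 1.4, 1.11 and 2.1 and Proposition 2.13 of Ref. [13], with the critical one-arm estimate of Ref. [17]. See also Sec. 2.2 of Ref. [14]. The upper bound in (F5) is the usual consequence of supermultiplicativity and reflection symmetry. The lower bound is Theorem 1.1 of Ref. [14].

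We record two consequences of (F2). Let $S$ have diameter at most $a$, and condition on all edges farther than $w$ from $S$. Covering $S$ by boxes of radius $w/10$ shows that a minority path of diameter $w$ meets $S$ with probability at most

$$
\rho=C(1+a/w)^2e^{-cw/\xi}.\tag{6}
$$

The second consequence is *mixing*. Let $S$ be a rectangle, let $S'$ be its $w$-neighbourhood, and let $Y\ge0$ be a monotone function of the edges in $S$. If $\rho<1$, the expectations of $Y$ under any two boundary conditions on $S'$ agree within a factor $1-\rho$, after adjusting the constants in Eq. (6).

To see this, let $E^\sharp$ refer to the boundary condition most favourable to the majority, and $E'$ to any other. Given all edges outside $S'\setminus S$, a majority circuit in this annulus surrounds $S$ with probability at least $1-\rho$. Condition on the outermost such circuit. If $Y$ increases with the majority, this gives $(1-\rho)E^\sharp Y\le E'Y\le E^\sharp Y$. If it decreases, this gives $(1-\rho)E'Y\le E^\sharp Y\le E'Y$.

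### 4.2. Errors in the disordered phase

Let $V=EM^2$, $U=3V^2-EM^4$ and $G(x)=E[s_0s_x]$.

**Lemma 2.** *In any dimension, for $y>0$,*

$$
P(|M|>y)\le2e^{-y^2/2V},\qquad P(M^2>V/2)\ge\tfrac1{12},\qquad
0\le U\le2V\Big(\sum_x\sqrt{G(x)}\Big)^2 .
$$

*If $U/V^2\to0$, then $M/\sqrt V$ converges to a standard Gaussian. If $y^2/V\to\infty$ and $Uy^2/V^3\to0$, then $\ln P(|M|>y)=-(1+o(1))y^2/2V$.*

*Proof.* The Lee–Yang theorem gives $Ee^{zM}=\prod_j(1+z^2/\alpha_j^2)$ with real $\alpha_j$ [18]. Thus $U=12\sum_j\alpha_j^{-4}\ge0$, and for real $z$,

$$
\tfrac12Vz^2-\tfrac1{24}Uz^4\le\ln Ee^{zM}\le\tfrac12Vz^2 .
$$

This gives the tail bound and the Gaussian limit. It gives the last assertion by the Gärtner–Ellis theorem, applied to $M/y$ at speed $y^2/V$. The bound $1/12$ is the Paley–Zygmund inequality with $EM^4\le3V^2$.

For each pairing of four sites, their fourth cumulant is bounded in absolute value by twice the product of the two paired correlations [19]. Take the geometric mean over two pairings and set $g=\sqrt G$. Then

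$$
U\le2N\|g*g\|_2^2\le2N\|g\|_1^2\|g\|_2^2=2V\|g\|_1^2 .\qquad∎
$$

**Lemma 3.** *For $T>T_c$ we have $V\le CN\xi^{7/4}$. If $\lambda\to\infty$, then $V=(1+o(1))N\chi$ and $U/V^2\le C\lambda^{-2}$.*

*Proof.* A connection from $0$ to $x$ requires arms to distance $|x|/10$ at both ends. It also requires a crossing of an annulus of scale $|x|$ disjoint from these two boxes. By (F2) and (F3),

$$
G(x)\le C(1+|x|)^{-1/4}e^{-c|x|/\xi},\tag{7}
$$

both on the torus and in the plane. Summation gives the bound on $V$, and also $\sum_x\sqrt{G(x)}\le C\xi^{15/8}$.

If the cluster of $0$ must also leave $\Lambda_{L/10}$, the bound (7) gains a factor $e^{-c\lambda}$. For $|x|\ge L/100$ this follows by reducing $c$, and for smaller $|x|$ from one further annulus crossing.

Now $V/N$ and $\chi$ are the mean sizes of the cluster of $0$ on the torus and in the plane. Up to $O(\xi^{7/4}e^{-c\lambda})$, each equals the mean number of sites connected to $0$ inside $\Lambda_{L/10}$. By mixing, these two means have ratio $1+o(1)$. With (F4), this proves $V=(1+o(1))N\chi$. Lemma 2 then gives $U/V^2\le C\xi^{15/4}/(N\xi^{7/4})=C\lambda^{-2}$. ∎

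### 4.3. Interfaces and pure phases

In this subsection and the next, $T<T_c$ and limits are taken along any sequence with $\lambda\to\infty$. We use the buffer length

$$
r=\lceil\xi\lambda^{1/8}\rceil .
$$

For $a\le L$ and $w\asymp r$, the bound (6) is smaller than every power of $1/\lambda$. A rectangle is *blocked* if it has no open crossing in the long direction.

**Lemma 4.** *(a) Consider a rectangle with short side $b$ and long side at most $L/2$. Given the edges farther than $r$ from it, it is blocked with probability at most $C\lambda^2e^{-\tau b}$.*

*(b) Let $D_j$ be the event that no open path crosses the band $\{|x_2-j|\le3r\}$ from bottom to top. Then $P(D_j)\ge e^{-(1+o(1))\tau L}$.*

*Proof.* Let $f(x)$ be the $\phi$-probability of a dual path from $\Lambda_\xi$ to $\Lambda_\xi(x)$, where $|x|>4\xi$. Join $k$ consecutive translates of this event by the circuits of (F1). By FKG and (F5),

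$$
c^{k+1}f(x)^k\le C\xi^4e^{-\tau(k|x|-4\xi)} .
$$

Taking $k$th roots and letting $k\to\infty$ gives

$$
f(x)\le Ce^{-\tau|x|},\tag{8}
$$

which is trivially true for $|x|\le4\xi$ as well. A blocked rectangle has a dual path between its long sides, each of which is covered by $C\lambda$ boxes of radius $\xi$. Equation (8) and mixing prove (a).

For (b), let $r/2\le n\le r$. A dual connection between the centres of $\Lambda_\xi$ and $\Lambda_\xi(ne_1)$ requires a connection between the boxes and an arm inside each. Hence (F3) and (F5) give

$$
f(ne_1)\ge c(\xi/n)^{1/2}e^{-\tau n}.
$$

By Eq. (8), paths leaving $\Lambda_{2n}$ contribute at most $C(n/\xi)e^{-2\tau n}$. The lower bound therefore holds for paths inside $\Lambda_{2n}$, and by mixing it holds on the torus.

Write $L$ as a sum of such lengths $n$, and join the corresponding paths by circuits along the line $x_2=j$. The resulting dual loop winds around the band and forces $D_j$. By FKG,

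$$
\ln P(D_j)\ge-\tau L-C(L/r)\ln(r/\xi)=-(1+o(1))\tau L .\qquad∎
$$

We next estimate the magnetization $M_Q=\sum_{x\in Q}s_x$ of a region $Q$. By (F3), for every site $x$,

$$
\sum_{y\in Q}\pi(|x-y|/4)^2\le C\theta^2(\xi^2+|Q|).\tag{9}
$$

Since $x$ and $y$ are connected with probability at most $\pi(|x-y|/4)^2$, it follows that

$$
EM_Q^2\le C\theta^2|Q|^2\qquad\text{if }|Q|\ge\xi^2 .\tag{10}
$$

Now let $Q$ be a rectangle or a horizontal band. A site $x$ is *far* if an open path joins it to $\partial\Lambda_r(x)$. Let $Y_Q$ be the number of far sites in $Q$, and let $Z_Q$ be the sum of the other spins in $Q$.

We call $Q$ *calm* if no dual path of diameter $r/10$ comes within distance $2r$ of it. In that case every $r\times(r/5)$ rectangle in this neighbourhood has a long open crossing. These crossings form a connected net, which contains a circuit around each $x\in Q$ inside $\Lambda_r(x)$. All far sites of $Q$ are therefore connected to the net. If $u_Q$ is its spin, then

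$$
M_Q=u_QY_Q+Z_Q .\tag{11}
$$

If $Q$ is not calm, set $u_Q=1$.

**Lemma 5.** *Uniformly in the state of the edges farther than $3r$ from $Q$, the region $Q$ is calm with conditional probability $1-o(1)$, and*

$$
E\big[(Y_Q-\theta|Q|)^2+Z_Q^2\big]\le C\theta^2r^2|Q| .
$$

*Proof.* The first assertion follows from Eq. (6).

In the plane, suppose that $0$ is far but its cluster is finite. The dual circuit around this cluster crosses $\Lambda_{2^jr}\setminus\Lambda_{2^{j-1}r}$, or contains a path of diameter at least $2^{j-1}r$ in $\Lambda_{2^{j+1}r}\setminus\Lambda_{2^{j-1}r}$, for some $j\ge0$. By Eq. (6) and (F3), the whole event has probability at most $C\pi(r/4)e^{-cr/\xi}\le C\theta e^{-cr/\xi}$.

The cluster is infinite with probability $\theta$. By mixing, $x$ is therefore far with probability $\theta(1+O(e^{-cr/\xi}))$ under every boundary condition on $\Lambda_{2r}(x)$. Two sites at distance greater than $4r$ are both far with probability $\theta^2(1+O(e^{-cr/\xi}))$.

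By Eq. (9), the closer pairs contribute at most $C\theta^2r^2|Q|$ to $EY_Q^2$. The same bound holds for $EZ_Q^2$, which counts only connected pairs at distance at most $r$. Finally, $|Q|e^{-cr/\xi}\le r^2$ for large $\lambda$. ∎

### 4.4. Errors in the ordered phase

**Proposition 6.** *Let $T<T_c$ and $\lambda\to\infty$.*

*(a) If $\epsilon/\theta\to0$, then $P(|m|\le\epsilon)\le e^{-(2-o(1))\tau L}$.*

*(b) If $I\subset[0,\theta/2]$ is an interval of length at least $\theta\lambda^{-3/4}$, then $P(m\in I)\ge e^{-(2+o(1))\tau L}$.*

*Proof of (b).* Choose an integer $j$ such that $\theta(2j/L-1)$ is within $\theta/L$ of the midpoint of $I$. By FKG and Lemma 4, the event $D=D_0\cap D_j$ has probability at least $e^{-(2+o(1))\tau L}$.

Let $Q_1=\{7r\le x_2\le j-7r\}$ and $Q_2=\{j+7r\le x_2\le L-7r\}$, and let $Q_0$ be the rest of the torus. Lemma 5 applies to $Q_1$ and $Q_2$ conditionally on $D$. Since $D$ is decreasing, FKG and Eq. (10) give $E[M_{Q_0}^2\mid D]\le C\theta^2r^2L^2$.

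On $D$, when both bands are calm, their nets belong to different clusters. They then have signs $(+,-)$ with probability $1/4$. By Eq. (11) and Chebyshev's inequality, with conditional probability at least $1/4-o(1)$,

$$
|m-\theta(2j/L-1)|\le\theta\lambda^{1/16}\,r/L=o(\theta\lambda^{-3/4}).
$$

This places $m$ in $I$.

*Proof of (a).* Fix a large integer $k$, and set

$$
\eta=k^{-2},\qquad \ell=\lfloor\lambda^{3/4}\rfloor,\qquad n=k(\ell+1),\qquad h=L/n .
$$

Divide the torus into an $n\times n$ array of blocks with sides $\lfloor h\rfloor$ or $\lceil h\rceil$. Then $r=o(h)$, $\ln\lambda=o(\tau h)$, $n=o(\lambda)$ and $\lambda=o(n^2)$.

*Step 1: replacing spins by block labels.* We claim that, outside an event of probability at most $Ce^{-c_kn^2}$,

$$
\#\{Q\text{ not calm}\}\le\eta n^2,\qquad
\Big|\frac m\theta-\frac1{n^2}\sum_Qu_Q\Big|\le\eta .\tag{12}
$$

Let $Q'$ be the union of the block $Q$ and its eight neighbours. Split the blocks into a bounded number of classes, within each of which the sets $Q'$ are disjoint.

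Call $Q$ *bad* if it is not calm, or if $|Y_Q-\theta|Q||+|Z_Q|>\eta\theta|Q|/4$. This depends only on the edges and attached signs within $3r$ of $Q$. By Lemma 5, it has probability $o(1)$ given all other edges and signs. The number of bad blocks in one class thus has exponential moment $e^{o(n^2)}$. For each fixed $\delta>0$, there are more than $\delta n^2$ bad blocks with probability at most $Ce^{-c\delta n^2}$.

We must also control the size of $\mu_Q=M_Q/(\theta|Q|)$ in bad blocks. Given the spins outside $Q'$, the FKG and GHS [20] inequalities yield

$$
Ee^{2|\mu_Q|}\le2E^+e^{2\mu_Q}\le2\exp\big(2E^+\mu_Q+2E^+\mu_Q^2\big)\le C .
$$

Here $E^+$ has plus spins outside $Q'$, and Eq. (10) holds for it with the same proof. The variable $|\mu_Q|\mathbf 1_{|\mu_Q|>K}$ therefore has conditional exponential moment at most $1+Ce^{-K}$. For $K=K(\eta)$ large, its sum over all blocks exceeds $\eta n^2/4$ with probability at most $Ce^{-c\eta n^2}$.

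Take $\delta=\eta/(4K+4)$. Outside these two exceptional events, $\sum_Q|\mu_Q-u_Q|\le3\eta n^2/4$, which proves Eq. (12).

*Step 2: the cost of blocked rows and columns.* For $z\in(\mathbb Z/n\mathbb Z)^2$, let $S_z$ be the square of blocks $z+\{0,\dots,\ell\}^2$. Trim each of its rows and columns of blocks by $2r$ on all sides. If a trimmed row or column is not blocked, its open crossing consists of far sites and visits every block. All its calm blocks then have the same label.

Let $X_z$ be the larger of the number of blocked rows and the number of blocked columns of $S_z$. Put

$$
\bar X=(\ell+1)^{-2}\sum_zX_z .
$$

This is the average, over the $(\ell+1)^2$ translates of a tiling by $k^2$ squares, of the sum of $X_z$ over the tiles.

If $\bar X\ge Jn$, some tiling contains at least $Jn$ blocked rectangles with disjoint $r$-neighbourhoods, since we may select only rows or only columns in each tile. A tiling has $2kn$ rows and columns in total. For fixed $J>0$, Lemma 4(a) gives

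$$
P(\bar X\ge Jn)\le(\ell+1)^2\,2^{2kn}\big(C\lambda^2e^{-\tau(h-5r)}\big)^{Jn}=e^{-(J-o(1))\tau L}.\tag{13}
$$

*Step 3: small magnetization forces many blocked rectangles.* Suppose that Eq. (12) holds and $|m|\le\epsilon$. We show that $\bar X\ge(2-Ck^{-1/2})n$. We may assume $\bar X\le2n$.

View $u$ as a function on $(\mathbb R/n\mathbb Z)^2$ that is constant on unit cells. Let $\bar u(z)$ be its average over $z+[0,\ell]^2$, a square contained in $S_{\lfloor z\rfloor}$. Almost everywhere,

$$
\partial_1\bar u(z)=\ell^{-2}\int_0^\ell\big[u(z+(\ell,y))-u(z+(0,y))\big]\,dy .
$$

The integrand vanishes unless the row is blocked or one of its end blocks is not calm. The same holds for $\partial_2\bar u$ and columns. Therefore

$$
\int|\nabla\bar u|_\infty\le\frac2{\ell^2}\sum_zX_z+\frac{8\eta n^2}{\ell}\le2\bar X+\frac{Cn}k .\tag{14}
$$

Next, $1-\bar u(z)^2$ is twice the probability that two independent uniform points of the square have different labels. Join the points through the row of the first and the column of the second. Their labels agree unless that row or column is blocked, or one of the three blocks at the two points and the corner is not calm. The mean of $X_z$ is at most $2(\ell+1)/k$. Hence the mean of $1-\bar u^2$ is at most $C/k$.

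For $|v|\le1-k^{-1/2}$ we have, pointwise,

$$
|2\cdot\mathbf 1_{\bar u>v}-1-\bar u|\le k^{1/2}(1-\bar u^2).
$$

By Eq. (12), the mean of $\bar u$ is at most $\eta+o(1)$ in absolute value. So $\{\bar u>v\}$ and its complement both have area at least $(\frac12-Ck^{-1/2})n^2$.

Since $\bar u$ is piecewise bilinear, for almost every $v$ the boundary of this set consists of finitely many disjoint simple closed curves. Their total length in the maximum norm is at least $(2-Ck^{-1/2})n$, as the following two cases show.

- If one curve is noncontractible, then at least two are, and each has length at least $n$.
- Otherwise the curves bound discs, which cover either the set or its complement. Let a disc, lifted to the plane, have widths $w_\pm$ in the coordinates $x\pm y$. Its area is at most $w_+w_-/2$. Its boundary has length at least $w_++w_-$, because $2\max(|dx|,|dy|)=|dx+dy|+|dx-dy|$. Thus its length is at least $\sqrt{8\,\text{area}}$, and summing over the discs gives the bound.

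The coarea formula now gives $\int|\nabla\bar u|_\infty\ge(4-Ck^{-1/2})n$. Together with Eq. (14), this proves the bound on $\bar X$.

Combining the three steps,

$$
P(|m|\le\epsilon)\le Ce^{-c_kn^2}+e^{-(2-Ck^{-1/2}-o(1))\tau L}.
$$

Since $\tau L\asymp\lambda=o(n^2)$ and $k$ is arbitrary, (a) follows. ∎

### 4.5. Scaling solution of the threshold

*Proof of Theorem 1(ii).* Set

$$
W=2\tau(T_-)L,\qquad \epsilon_*=\sqrt{4\chi(T_+)\tau(T_-)/L}.
$$

At both $T_+$ and $T_-$ we have $\xi\asymp1/\Delta$ and $\lambda\asymp W\asymp\Delta L$. Moreover,

$$
\epsilon_*\asymp\Delta^{-3/8}L^{-1/2},\qquad \epsilon_*/\theta(T_-)\asymp(\Delta L)^{-1/2}.\tag{15}
$$

Fix $0<x<x'$. At $T_+$, take $y=Nx\epsilon_*$. Lemma 3 gives $y^2/2V=(x^2+o(1))W$ and $Uy^2/V^3=O(1/\lambda)$, so the sharp tail estimate of Lemma 2 applies.

At the $i$th grid point above $T_c$, the variance is at most $V(T_+)\min(1,Ci^{-7/4})$, by Griffiths' inequality and Lemma 3. The sum of the Gaussian upper bounds is therefore at most a constant times its first term. Thus

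$$
A(x\epsilon_*)=e^{-(x^2+o(1))W}.\tag{16}
$$

Proposition 6(a) holds along every admissible sequence, and hence uniformly for $T\in[T_l,T_-]$. Equation (2) gives $\tau(T)\ge\tau(T_-)+c(T_--T)$, so the resulting bounds sum geometrically over the grid. By Eq. (15), Proposition 6(b) applies at $T_-$ to the interval $(x\epsilon_*,x'\epsilon_*]$, and also to $[0,x\epsilon_*]$. Consequently,

$$
B(x\epsilon_*)=e^{-(1+o(1))W},\qquad
B(x'\epsilon_*)-B(x\epsilon_*)\ge e^{-(1+o(1))W}.\tag{17}
$$

For small fixed $\delta>0$, take $a=(1-\delta)\epsilon_*$, $\epsilon_0=(1+\delta)\epsilon_*$ and $b=(1+2\delta)\epsilon_*$. Equations (16) and (17) give $A(a)>\mathcal L(\epsilon_0)$ and $B(b)-B(\epsilon_0)>A(\epsilon_0)$. Lemma 1 yields $\epsilon/\epsilon_*\to1$.

Finally, $\min\{A(\epsilon_*),B(\epsilon_*)\}\le\min\mathcal L\le\mathcal L(\epsilon_*)$, which gives the minimal loss. ∎

*Proof of Theorem 1(i).* By part (ii) and Eq. (15), there is $K\ge1$ such that Eq. (3) holds whenever $\Delta L\ge K$. Suppose $\Delta L\le K$, and set $\epsilon_0=L^{-1/8}$.

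At each temperature, the error probability with threshold $\epsilon_0$ is at most $Ce^{-c\lambda}$. Above $T_c$, this follows from Lemmas 2 and 3. Below $T_c$, it follows from Proposition 6(a), because $\epsilon_0/\theta\asymp\lambda^{-1/8}$. Summing over the grid gives

$$
\mathcal L(\epsilon_0)\le C_1/(\Delta L).
$$

Let $R\ge2K$ be a large constant. For large $L$, each side of $T_c$ contains at least $R/(2\Delta L)$ grid points with $R\le L|T-T_c|\le2R$. At those above $T_c$, Lemma 3 and (F4) give $Em^2\ge cR^{-7/4}\epsilon_0^2$. At those below, Eq. (10) gives $Em^2\le CR^{1/4}\epsilon_0^2$. By Lemma 2 and Markov's inequality,

$$
A(cR^{-7/8}\epsilon_0)\ge\frac R{24\Delta L},\qquad
B(CR^{1/8}\epsilon_0)\ge\frac R{4\Delta L}.
$$

For $R>24C_1$, Lemma 1 gives $\epsilon\asymp L^{-1/8}$. For $\Delta=0$, the same argument applies with $1/L$ in place of $1/(\Delta L)$. ∎

*Proof of the Corollary.* By Lemmas 2 and 3, $M/\sqrt{N\chi(T)}$ converges to a standard Gaussian. The distribution functions converge uniformly, so

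$$
\langle F\rangle_T=\operatorname{erf}\sqrt{N\epsilon^2/2\chi(T)}+o(1).
$$

Equation (4) now gives Eq. (5).

Write $T-T_c=x\Delta^{3/7}L^{-4/7}$. Then $(T-T_c)L=x(\Delta L)^{3/7}$, so Eq. (5) holds uniformly for $x$ bounded away from zero. By (F4), the argument of the error function is comparable to $x^{7/8}$. The output is thus below $y$ at a small fixed $x$, and above $y$ for all large $x$. Continuity in $T$ completes the proof. ∎

### 4.6. Arbitrary dimension

*Proof of Theorem 2.* Constants may now depend on $d$ and $\mathcal G$.

At fixed $T>T_c$, the centre of a wired box of radius $n$ is connected to the boundary with probability at most $e^{-cn}$ [21]. Thus $G$ decays exponentially, uniformly in $L$. It follows that $V\asymp N$, and Lemma 2 gives $U\le CN$. For $y=NxL^{-1/2}$ we have $Uy^2/V^3=O(1/L)$. Hence, for each fixed $x>0$ and large $L$,

$$
e^{-Cx^2L^{d-1}}\le A(xL^{-1/2})\le e^{-cx^2L^{d-1}}.\tag{18}
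$$

At fixed $T<T_c$, there is $c_0>0$ such that, for large $L$,

$$
P_T(|m|\le c_0)\le e^{-cL^{d-1}}.\tag{19}
$$

For $d=2$ this follows from Proposition 6(a). For $d\ge3$ we use Theorem 1.2 of Ref. [10], which applies to all $T<T_c$ by Ref. [22]. Let $\theta_f>0$ be the percolation probability of the free measure. For small $\delta>0$, that theorem provides a length $l$ such that the following holds in a box of side $L$, with probability at least $1-e^{-cL^{d-1}}$ under any boundary condition. The largest cluster has at least $(\theta_f-\delta)N$ sites, and the other clusters of diameter at least $l$ have at most $\delta N$ sites in total.

Apply this with $\delta=\theta_f/10$, after conditioning on the edges that close the box into a torus. The small clusters touching the boundary contain $o(N)$ sites. The other small clusters have bounded size and independent signs. By Hoeffding's inequality, their total spin exceeds $\delta N$ in absolute value with probability at most $2e^{-cN}$. This proves Eq. (19) with $c_0=\theta_f/2$.

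It remains to find a lower bound in a window of order $L^{-1/2}$. Choose $j=xL^{1/2}+O(1)$ with $L-j$ even. Cut the torus into three slabs of widths $(L-j)/2$, $(L-j)/2$ and $j$, with total spins $M_1,M_2,M_3$.

Let $m_3$ be the mean spin of the third slab. The average of its translates is $m$. By convexity and Eq. (19), $Em_3^2\ge Em^2\ge c_0^2/2$ at $T_-$. Since $|m_3|\le1$, we get $P(|m_3|\ge c_0/2)\ge c_0^2/4$.

Deleting the $3L^{d-1}$ bonds between the slabs changes every probability by a factor of at most $e^{CL^{d-1}}$. After the deletion, the slabs are independent, and $M_1$ and $-M_2$ have the same law on at most $N+1$ values. By Cauchy–Schwarz, they coincide with probability at least $1/(N+1)$. Restoring the bonds gives

$$
P_{T_-}\Big(\frac{c_0j}{2L}\le|m|\le\frac jL\Big)\ge e^{-CL^{d-1}},\tag{20}
$$

with $C$ independent of $x$.

Take $\epsilon_0=c_0xL^{-1/2}/4$ and $b=j/L$. For large fixed $x$, Eqs. (18) and (20) give $B(b)-B(\epsilon_0)>A(\epsilon_0)$. Equations (18) and (19) give $\mathcal L(\epsilon_0)\le e^{-cL^{d-1}}$. This is less than $A(a)$ for $a=x'L^{-1/2}$ with $x'$ small. Lemma 1 completes the proof. ∎

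## 5. Learning the Landau mean-field theory on a grid

Reference [3] also trains the network on the Landau distribution

$$
p_N(m,t)\propto\exp\big[-N(a_2tm^2+a_4m^4)/T_c\big],
$$

where $t=T/T_c-1$ and $a_2,a_4>0$. We take $m\in\mathbb R$ and allow all $\epsilon\ge0$. This distribution has no interfaces, so both errors have a cost of volume order.

**Proposition 7.** *Train on a fixed finite set of nonzero reduced temperatures, whose points nearest to zero are $t_-<0<t_+$. As $N\to\infty$, every trained value satisfies*

$$
\epsilon^2\to\epsilon_\infty^2=\frac{a_2t_-^2}{4a_4(t_+-t_-)} .
$$

*On test data from the same Landau family, $\langle F\rangle\to1$ for $t>t_*$ and $\langle F\rangle\to0$ for $t<t_*$, where*

$$
t_*=-\frac{t_-^2}{2(t_+-t_-)} .\tag{21}
$$

*Proof.* For $t<0$, put $m_t^2=a_2|t|/2a_4$. For $0<\epsilon<m_{t_-}$, Laplace's method gives

$$
-\frac{T_c}N\ln A(\epsilon)\to a_2t_+\epsilon^2+a_4\epsilon^4,\qquad
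-\frac{T_c}N\ln B(\epsilon)\to a_4(m_{t_-}^2-\epsilon^2)^2 .
$$

The first limit is strictly increasing in $\epsilon$ and the second is strictly decreasing. They agree at $\epsilon_\infty<m_{t_-}$. Lemma 1 applies with $\epsilon_0=\epsilon_\infty$ and with $a,b$ arbitrarily close to it.

In the test data, $|m|$ converges in probability to $m_t$ for $t<0$ and to $0$ for $t\ge0$. Solving $m_{t_*}=\epsilon_\infty$ gives Eq. (21). ∎

For a grid placed symmetrically about $T_c$, the predicted transition lies one eighth of a grid spacing below the true one. Increasing the system size does not remove this bias.

## 6. Conclusions

We have determined how the temperature grid controls what the one-parameter network learns. On the periodic square lattice, for grids keeping a distance of order $\Delta$ from $T_c$, the threshold has the critical size $L^{-1/8}$ exactly when $\Delta L$ is bounded. Beyond that range it is fixed by the susceptibility on one side of the transition and the surface tension on the other. For a fixed grid avoiding $T_c$, the exponent is $1/2$ on hypercubic tori of every dimension $d\ge2$. In the Landau theory, the threshold does not vanish at all.

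These results concern exact ensembles, which density-of-states methods such as the Wang–Landau sampling used in Ref. [3] aim to reproduce. By Eq. (4), the errors that determine the threshold on a coarse grid are exponentially rare, and we make no claim about training on a Monte Carlo sample too small to contain them. We have also left open the amplitude for $d\ge3$, sigmoid neurons of finite slope, and coarse grids with a labelled point much closer to $T_c$ than their spacing.
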